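# Exact Entropy Regions of Two-Dimensional Faces Spanned by a Matroid and a Rank-One Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen sorted the 2-dimensional faces of the polymatroidal region spanned by a matroid and a rank-1 matroid into four types. For the Matúš and Chen–Yeung types, their theorems give inner and outer bounds. We determine these regions exactly. A Matúš-type region is a staircase governed by mutually orthogonal Latin rectangles. A Chen–Yeung-type region is a union of closed vertical half-lines, and a finite algorithm finds the lowest point on any given line. Under an explicit condition on the two matroids, this region equals the known inner bound. For every rational $s\in(0,1]$, we also construct a non-entropic matroid whose face has entropic interior points, the least ratio of the rank-1 coefficient to the other coefficient being exactly $s$.

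## I. Introduction

Let $N=\{1,\dots,n\}$, and let $(X_i,i\in N)$ be random variables with finitely many values. Their *entropy function* is $\mathbf h(A)=H(X_A)$, $A\subseteq N$, with logarithms to base 2. The set $\Gamma_n^*$ of all entropy functions lies in the *polymatroidal region* $\Gamma_n$, the cone of nondecreasing submodular functions vanishing at $\emptyset$. For $n\ge4$, the closure of $\Gamma_n^*$ is smaller than $\Gamma_n$ [1] and is not polyhedral [2].

One approach to $\Gamma_n^*$ is to determine $F^*=F\cap\Gamma_n^*$ for the faces $F$ of $\Gamma_n$. Matúš [3] in 2006 and Chen and Yeung [4] in 2012 settled the two nontrivial kinds of 2-dimensional faces of $\Gamma_3$. Liu and Chen, in part with Cheng, settled all 59 kinds in $\Gamma_4$ [5]–[7].

For arbitrary $n$, He and Chen [8, Theorems 16 and 17] classified the faces spanned by a matroid $M$ and a rank-1 matroid as all-entropic, Matúš-type, Chen–Yeung-type or non-entropic. The strongest version known to us is their later theorem [9, Theorem III.3], recalled in Section II-C. It leaves two gaps. The Matúš and Chen–Yeung types are described by bounds that need not coincide. Also, when $M$ is non-entropic, the theorem does not in general say whether the face is non-entropic.

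This paper replaces the bounds by exact regions. Let $M$ lie on an extreme ray and have rank at least 2, and let $\alpha$ be the set of nonloops of the rank-1 matroid.

1. We decide when the two matroids span a face (Proposition 3).
2. We determine every Matúš-type region in terms of orthogonal Latin rectangles (Theorem 4).
3. On every other face left open by [9], we express the lowest entropic point of each vertical line as a minimum that a finite algorithm computes (Theorem 8).
4. On these faces, the inner bound is exact if $\alpha$ contains a loop of $M$, or if $\alpha$ has rank at least 3 and is not *homogeneous* in the sense of Definition 1 (Theorem 9).
5. For homogeneous $\alpha$, a non-entropic matroid can span a face with entropic interior points, and the region can be cut off at any rational slope in $(0,1]$ (Theorem 11). This refutes the implication used at the start of the proof of [8, Theorem 16].

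The algorithm in item 3 is not efficient, and we claim no general closed form for the minimum outside item 4.

Section II gives the preliminaries and defines the arrays that describe the regions. Section III contains the results and their proofs, and ends with the full characterization.

## II. Problem formulation

### A. Preliminaries on matroids

We follow [10] for matroid terminology. Throughout, $M$ is a matroid on $N$ with rank function $\mathbf r$, closure operator $\operatorname{cl}$, rank $\rho\ge2$ and set of nonloops $B$. We assume that $M|B$ is connected. A *cocircuit* is the complement of a hyperplane. If a set is both a circuit and a hyperplane, raising its rank by one gives another matroid, called its *relaxation* [10, Proposition 1.5.14].

Fix a nonempty $\alpha\subseteq N$ and put $\beta=N\setminus\alpha$. The rank-1 matroid $U_\alpha$ has rank function $\mathbf u$, equal to 1 on sets meeting $\alpha$ and to 0 on subsets of $\beta$. We write $Ki$ for $K\cup\{i\}$ and $[v]$ for $\{1,\dots,v\}$.

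**Definition 1.** The set $\alpha$ is *homogeneous* if $\alpha\subseteq\operatorname{cl}(\beta)$ and, for every $K\subseteq\beta$, the flat $\operatorname{cl}(K)$ contains either all of $\alpha$ or none of it.

### B. Preliminaries on polyhedral cones

For a set function $\mathbf g$, put
$$\mathbf g(A|K)=\mathbf g(A\cup K)-\mathbf g(K),\qquad \mathbf g(A;C|K)=\mathbf g(A|K)-\mathbf g(A|K\cup C).$$
We call these expressions *measures*. Each is a sum of *elemental* measures $\mathbf g(i|N\setminus i)$ and $\mathbf g(i;j|K)$, whose nonnegativity defines $\Gamma_n$ [11, Chapter 14].

**Lemma 1** ([12, Theorem 2.1.5]). *A matroid of positive rank lies on an extreme ray of $\Gamma_n$ if and only if its restriction to its nonloops is connected.*

Let $F=(M,U_\alpha)$ be the cone of points $(a,b)=a\mathbf r+b\mathbf u$ with $a,b\ge0$. Let $\mathcal L$ be the space of set functions $\mathbf g$ with $\mathbf g(\emptyset)=0$ such that every measure vanishing at both $\mathbf r$ and $\mathbf u$ vanishes at $\mathbf g$. This space is the linear span of the smallest face containing $F$. By Lemma 1, $F$ is therefore a 2-dimensional face exactly when $\mathcal L=\operatorname{span}(\mathbf r,\mathbf u)$. In that case $F=\mathcal L\cap\Gamma_n$.

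**Lemma 2** ([11, Lemma 15.3]). *A sum of two entropy functions is an entropy function.*

Every $b\mathbf u$ with $b\ge0$ is entropic. Hence an entropic point $(a,b)$ stays entropic when $b$ is increased.

### C. The known bounds, Latin rectangles and covers

Let $\chi_M=\{v\in\mathbb Z_{>0}:(\log v)\mathbf r\in\Gamma_n^*\}$. The entropic points on the ray of $M$ are the points $(\log v,0)$ with $v\in\chi_M$ [9, Section II-C]. We call $M$ *non-entropic* if $\chi_M=\{1\}$. For a face $F$, [9, Theorem III.3] gives the following.

- *Nested case:* $B\subseteq\alpha$. All points with $a,b>0$ are entropic if $\chi_M\ne\{1\}$, and none are otherwise.
- *Matúš case:* $\rho=2$ and $\alpha=B\setminus P$ for a parallel class $P$. The condition $a+b\ge\log\lceil2^a\rceil$ is necessary, and it is sufficient if $\lceil2^a\rceil\in\chi_M$.
- *Chen–Yeung case:* all other faces, some of which are non-entropic. Here
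$$\{(\log v,b):v\in\chi_M,\ b\ge0\}\subseteq F^*\subseteq\{(\log v,b):v\in\mathbb Z_{>0},\ b\ge0\}.\tag{1}$$

The next two definitions describe the last two cases exactly.

**Definition 2.** A $v\times w$ *Latin rectangle* is an array whose $v$ rows are permutations of $[w]$ and whose columns have no repeated symbol. Two such rectangles are *orthogonal* if their superposition has no repeated pair. Let $w_k(v)$ be the least $w$ for which $k$ mutually orthogonal $v\times w$ Latin rectangles exist.

The rectangles $L_t(x,y)=y+tx$ modulo a large prime show that $w_k(v)$ is finite. Deleting rows shows that it is nondecreasing in $v$.

**Definition 3.** A *block of order $v$* is a nonempty finite set $T$ of rows $(x_i)_{i\in N}$, with $x_j\in[v]$ for $j\in\beta$, such that for every $A$ meeting $\alpha$,
$$\text{each tuple occurring in the columns }A\text{ occurs in exactly }v^{\rho-\mathbf r(A)}\text{ rows}.\tag{2}$$
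Let $\mu_T$ be the law of $x_\beta$ for a uniform row of $T$. Let $\mathcal Q_v$ be the finite set of laws on $[v]^\beta$ whose marginal on each $K\subseteq\beta$ is uniform on $v^{\mathbf r(K)}$ tuples.

A *cover of order $v$* consists of finitely many blocks $T_t$ of order $v$ and positive weights $q_t$ with $\sum_tq_t\mu_{T_t}\in\mathcal Q_v$. Its *cost* is
$$\sum_tq_t\log\frac{|T_t|}{q_tv^\rho}.$$
The *threshold* $\tau(v)$ is the infimum of these costs, or $\infty$ if there is no cover.

Condition (2), imposed for all $A$, defines the variable-strength orthogonal arrays of Chen, Cheng and Bai [13]. Covers extend the fractional transversal covers that Liu and Chen [7] use for $U_{2,4}$ with $|\alpha|=1$. For that face, their Theorem IV.1 gives $\tau(2)=\infty$ and $\tau(6)=1$.

## III. Entropy functions on 2-dimensional faces $(M,U_\alpha)$

### A. The pairs that span a face

**Proposition 3.** *The cone $(M,U_\alpha)$ fails to be a face if and only if $\alpha\subseteq B$, $\mathbf r(\alpha)=2$, and $\alpha$ properly contains a cocircuit of $M$.*

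*Proof.* Suppose that the three conditions hold, with a cocircuit $D\subsetneq\alpha$. Let $\mathbf u_D$ be the rank function of $U_D$. Since $|D|\ge2$, its only nonzero elemental measures are $\mathbf u_D(i;j|K)$ with $i,j\in D$ and $K\cap D=\emptyset$. If $K$ misses $\alpha$, then $\mathbf u(i;j|K)=1$. If $K$ contains some $e\in\alpha$, then $j\in\operatorname{cl}(ei)$ and $j\notin\operatorname{cl}(K)$, so $\mathbf r(i;j|K)=1$. Thus $\mathcal L$ contains a third extreme ray, and $F$ is not a face.

Now suppose that one of the conditions fails, and let $\mathbf g\in\mathcal L$. It suffices to find $a$ such that
$$\mathbf g(j|K)=a\,\mathbf r(j|K)\quad\text{whenever }\mathbf u(j|K)=0.\tag{3}$$
Indeed, $\mathbf g-a\mathbf r$ then vanishes on subsets of $\beta$ and is constant on sets meeting $\alpha$, so it is a multiple of $\mathbf u$.

For $j\in\operatorname{cl}(K)$, both sides of (3) vanish. For $j\notin\operatorname{cl}(K)$, the definition of $\mathcal L$ gives:

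- (i) $\mathbf g(j|K)=\mathbf g(j)$ if $j\in\beta$;
- (ii) $\mathbf g(j|K)=\mathbf g(j|i)$ if $i\in K\cap\alpha$;
- (iii) $\mathbf g(j|K)=\mathbf g(N)-\mathbf g(K)$ if $K$ is a hyperplane meeting $\alpha$.

One of the following cases applies. Note that a set of rank 1 cannot properly contain a cocircuit.

1) *$\alpha$ contains a loop $l$.* Every measure vanishing at $\mathbf r$ vanishes at $\mathbf g(\cdot|l)$. By Lemma 1, $\mathbf g(\cdot|l)=a\mathbf r$ for some $a$. If $\mathbf u(j|K)=0$, then $\mathbf g(j;l|K)=0$, and (3) follows.

2) *$\alpha\subseteq B$ and $\alpha$ properly contains no cocircuit.* Then $B\cap\beta\neq\emptyset$. For distinct $j,k\in B\cap\beta$, take a circuit $C$ containing both, and put $K=C\setminus\{j,k\}$. Since $\mathbf g(Kj)=\mathbf g(C)=\mathbf g(Kk)$, (i) gives $\mathbf g(j)=\mathbf g(k)$. Let $a$ be this common value. Then (3) holds for $j\in\beta$.

Next let $j\in\alpha\setminus\operatorname{cl}(K)$, where $K$ meets $\alpha$. Extend $K$ to a hyperplane $W$ missing $j$. The cocircuit $N\setminus W$ is neither $\alpha$ nor a proper subset of it, so it contains some $k\in\beta$. By (ii), (iii) and (i),
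$$\mathbf g(j|K)=\mathbf g(j|W)=\mathbf g(k|W)=a.$$

3) *$\alpha\subseteq B$ and $\mathbf r(\alpha)\ge3$.* Fix $j\in\alpha$ and let $i,i'\in\alpha\setminus\operatorname{cl}(j)$. If $\mathbf r(ii'j)=3$, then (ii) gives $\mathbf g(j|i)=\mathbf g(j|ii')=\mathbf g(j|i')$. Otherwise, compare both $i$ and $i'$ with an element of $\alpha\setminus\operatorname{cl}(ii'j)$. So $a_j=\mathbf g(j|i)$ does not depend on $i$. For $j\in B\cap\beta$, put $a_j=\mathbf g(j)$. By (i) and (ii), it remains to show that all the $a_j$ are equal.

Take a basis $I$ containing two elements of $\alpha$. Every hyperplane $W_j=\operatorname{cl}(I\setminus j)$, $j\in I$, meets $\alpha$. Thus (iii) gives $a_e=a_j$ for $e\notin W_j$. Each $e\in B$ is spanned by $\{j\in I:e\notin W_j\}$, so each level set of $e\mapsto a_e$ is spanned by its intersection with $I$. The ranks of the level sets therefore sum to $\rho$. Since $M|B$ is connected, there is only one level set. ∎

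### B. Entropy functions in the Matúš case

The next theorem extends the case $k=1$ in [3] and the case $k=2$ in [6, Theorem III-A.1].

**Theorem 4.** *In the Matúš case, let $M$ have $k+2$ parallel classes. Then $(a,b)\in F$ is entropic if and only if*
$$a+b\ge\log w_k(\lceil2^a\rceil).$$

*Proof.* Connectedness gives $k\ge1$. Loops carry constant variables, and parallel elements carry variables that determine each other. So we may take $M=U_{2,k+2}$ on $\{e,0,1,\dots,k\}$, with $\beta=\{e\}$.

Let $X$ have entropy function $(a,b)$. Then $X_e$ is independent of each other variable, and any two variables determine all the rest. Hence $p(x)=p(x_e)p(x_i)$ for $0\le i\le k$, and so $p(x_0)=\dots=p(x_k)$ on the support.

Let $\pi$ be the largest probability of a value of $X_0$, and let $S_i$ be the set of values of $X_i$ having probability $\pi$. For fixed $x_e$, the map $x_0\mapsto x_i$ is a bijection from $S_0$ to $S_i$. These sets thus have a common size $w\le1/\pi$.

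Let $X_e$ take $v$ values, so that $v\ge\lceil2^a\rceil$. Since any two coordinates determine the rest, the arrays $(x_e,x_0)\mapsto x_i$, for $x_0\in S_0$ and $i\in[k]$, are mutually orthogonal $v\times w$ Latin rectangles. Therefore
$$a+b=H(X_0)\ge\log(1/\pi)\ge\log w\ge\log w_k(\lceil2^a\rceil).$$

Conversely, put $v=\lceil2^a\rceil$ and $w=w_k(v)$, and take mutually orthogonal $v\times w$ rectangles $L_1,\dots,L_k$. Choose $X_e$ on $[v]$ with entropy $a$, an independent $X_0$ uniform on $[w]$, and $X_i=L_i(X_e,X_0)$. Each $X_i$ is uniform, and any two variables determine $(X_e,X_0)$. The entropy function is $(a,\log w-a)$, and Lemma 2 gives every larger $b$. ∎

**Example 1.** We have $w_k(2)=k+1$. Indeed, relabel the symbols so that all first rows are the identity. The $k$ second-row entries in column $y$ must then differ from each other and from $y$. Cyclic shifts modulo $k+1$ attain this bound.

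For $M=U_{2,7}$, the boundary over $0<a\le1$ is thus $a+b=\log6$, although $6\notin\chi_M$ because no two Latin squares of order 6 are orthogonal. So the steps of the staircase need not lie at values from $\chi_M$, as they do for $U_{2,3}$ and $U_{2,4}$.

### C. Entropy functions in the Chen–Yeung case

As in [5] and [9], we pass from entropy identities to identities between probabilities. This gives a pointwise form of the outer bound in (1).

**Lemma 5.** *In the Chen–Yeung case, $(a,b)\in F$ is entropic if and only if $a=\log v$ for some $v\in\mathbb Z_{>0}$ and some cover of order $v$ has cost at most $b$. Every cost is nonnegative.*

*Proof.* Let $X$ have entropy function $(a,b)$. For $x$ in its support, put $\iota_x(A)=-\log p(x_A)$. Functional dependence and conditional independence give the corresponding identities for probabilities, so $\iota_x\in\mathcal L$. Hence
$$\iota_x=a(x)\mathbf r+b(x)\mathbf u,\qquad a=\mathbb E\,a(X),\quad b=\mathbb E\,b(X).$$

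Take $e\in B\cap\beta$, with parallel class $P$. Then $a(x)=\iota_x(e)$ is a function of $x_e$. We find a set $A$ with $e\notin\operatorname{cl}(A)$ such that $a(x)$ is also a function of $x_A$. If some $j\in B\setminus P$ lies in $\beta$, take $A=\{j\}$. Otherwise $B\setminus P\subseteq\alpha$, and we use $A=\{i,j\}$ with $a(x)=\iota_x(j|i)$, chosen as follows.

- If $\alpha$ contains a loop, let $i$ be that loop and take $j\in B\setminus P$.
- If $\rho\ge3$, choose $i,j$ with $\mathbf r(eij)=3$.

If neither choice applies, then $\rho=2$, and $\alpha\subseteq B$ contains the cocircuit $B\setminus P$. Proposition 3 forces $\alpha=B\setminus P$, which is the excluded Matúš case.

The variables $X_e$ and $X_A$ are independent, so $a(x)$ is constant. Thus $X_e$ is uniform, and $a(x)=\log v$ for an integer $v$. After relabeling, the law of $X_\beta$ belongs to $\mathcal Q_v$.

Let $T_z=\{x:b(x)=z\}$, and let $q_z$ be its probability. For each $i\in\alpha$, the number $b(x)=\iota_x(i)-\mathbf r(i)\log v$ is a function of $x_i$. Moreover, $p(x_A)=2^{-z}v^{-\mathbf r(A)}$ for $x\in T_z$ and $A$ meeting $\alpha$. Each nonempty $T_z$ is therefore a block, with $q_z=|T_z|2^{-z}v^{-\rho}$. These blocks form a cover of cost $\sum_zq_zz=b$.

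Conversely, take a cover of cost $c$. Choose an index $Z$ with law $q$ and a uniform row of $T_Z$, and append $Z$ to each coordinate in $\alpha$. By (2) and the definition of $\mathcal Q_v$, the entropy function is $(\log v)\mathbf r+c\mathbf u$. It lies in $\mathcal L\cap\Gamma_n=F$, so $c\ge0$. Lemma 2 completes the proof. ∎

Blocks can be arbitrarily large, so Lemma 5 is not yet a finite description. We first split them. Case 2 in the next proof is a counting form of the double Markov argument, which [9, Lemma III.11] uses in the nested case.

**Lemma 6.** *If $\alpha$ contains a loop or $\mathbf r(\alpha)\ge3$, every cover can be replaced by one of equal cost whose blocks all have $v^\rho$ rows. If $\alpha\subseteq B$ and $\mathbf r(\alpha)=1$, the same holds with $v^{\rho-1}$ rows.*

*Proof.* Suppose a block $T$ of weight $q$ is partitioned so that, for each $i\in\alpha$, the entry $x_i$ determines the part containing $x$. Then each part $T'$ is a block. Giving it weight $q|T'|/|T|$ preserves the mixture and the cost. It remains to find such a partition with parts of the stated size.

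1) Suppose $\alpha$ contains a loop, or has rank 1 and no loop. Let $l$ be that loop or, in the second situation, any element of $\alpha$. For $i\in\alpha$ we have $\mathbf r(il)=\mathbf r(i)$, so $x_i$ determines $x_l$ by (2). Partitioning by $x_l$ gives parts with $v^{\rho-\mathbf r(l)}$ rows.

2) Suppose $\alpha\subseteq B$ and $\mathbf r(\alpha)\ge3$. For an independent pair $i,j\in\alpha$ and rows $x,y$, write $x\sim_{ij}y$ if $(x_i,y_j)$ occurs in the columns $i,j$. This relation is reflexive, and its converse is $\sim_{ji}$.

Let $i,j,k\in\alpha$ be independent. A symbol in column $i$ occurs with $v$ symbols in column $j$, with $v$ symbols in column $k$, and with $v^2$ pairs in the columns $j,k$. So all combinations occur, and
$$y\sim_{ji}x\ \text{ and }\ x\sim_{ik}z\quad\Longrightarrow\quad y\sim_{jk}z.$$
Taking $z=x$ or $y=x$, and permuting the indices, shows that the six relations of the triple coincide. They are therefore one equivalence relation.

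By basis exchange in the rank-3 truncation of $M|\alpha$, any two independent triples are joined by a chain in which consecutive triples share a pair. Hence all the relations $\sim_{ij}$ coincide. The class of $x$ is determined by any $x_i$ with $i\in\alpha$. It consists of the rows having one of $v$ specified symbols in column $j$, so it has $v^\rho$ rows. ∎

When $\alpha$ has rank 2, we instead assemble a block from finitely many kinds of local pieces. The argument is in the spirit of Leighton's construction of finite common coverings of graphs [14].

**Lemma 7.** *Given $M$, $\alpha$ and $v$, finitely many linear programs decide whether a cover of order $v$ exists.*

*Proof.* We test each $\mu\in\mathcal Q_v$. If Lemma 6 applies, blocks with at most $v^\rho$ rows suffice. Up to relabeling the columns in $\alpha$, there are finitely many, and we test whether $\mu$ lies in the convex hull of their laws $\mu_T$.

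Otherwise $\alpha\subseteq B$ and $\mathbf r(\alpha)=2$. Let $\alpha_1,\dots,\alpha_k$ be the parallel classes of $M|\alpha$. Given $j\in[k]$ and a list $\sigma=(D_1,\dots,D_v)$ of nonempty subsets of $[v]^\beta$, form an array with one row for each $c\in[v]$ and $x_\beta\in D_c$. This row has $x_\beta$ in the columns $\beta$, the symbol 1 in the columns $\alpha_j$, and the symbol $c$ in the other columns. Call $\sigma$ a *$j$-star* if this array satisfies (2) for every $A$ meeting $\alpha_j$.

Let $n_\sigma(D)$ count the occurrences of $D$ in $\sigma$. We claim that a cover with mixture $\mu$ exists if and only if the finite system
$$\sum_Dy_D\mathbf 1_D=\mu,\qquad\sum_{j\text{-stars }\sigma}n_\sigma(D)\,z_{j,\sigma}=y_D\quad\text{for all }j,D\tag{4}$$
has a nonnegative solution.

In a block, give each tuple on $\alpha$ a *label*: the set of $\beta$-parts of the rows containing it. By (2), a symbol in one column of $\alpha_j$ determines the tuple on $\alpha_j$. That tuple extends to exactly $v$ tuples on $\alpha$, which differ pairwise in every column of $\alpha\setminus\alpha_j$. Their labels, listed in any fixed order, form a $j$-star. Given a cover, count these labels and stars in each $T_t$ with weight $q_t/|T_t|$. This solves (4).

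Conversely, if (4) is solvable, take a rational solution and scale it to integers. Form a set $E$ with $y_D$ items labeled $D$, for each $D$. For each $j$, the numbers $z_{j,\sigma}$ give a partition of $E$ into $v$-sets whose labels form $j$-stars. Let $\Pi_j(e)$ be the part containing $e$. Identify $E$ with a subset of $\mathbb F_p$ for a prime $p>\max(|E|,k)$.

For each $e\in E$, each $t\in\mathbb F_p$ and each $x_\beta$ in the label of $e$, form a row with $\beta$-part $x_\beta$ and with the symbol
$$(\Pi_j(e),\ t+je)$$
in every column of $\alpha_j$, for each $j$. The symbols for two different values of $j$ determine $(e,t)$. A symbol in a column of $\alpha_j$ arises from exactly $v$ pairs $(e,t)$, one for each item of a part. So the rows containing that symbol form the array of a $j$-star, up to relabeling. Thus the rows form a block $T$, and $\mu_T=\mu$ by (4). ∎

**Theorem 8.** *In the Chen–Yeung case,*
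$$F^*=\{(\log v,b):v\in\mathbb Z_{>0},\ \tau(v)\le b<\infty\}.$$
*In particular, $F^*$ is closed, and $\tau(v)=0$ if and only if $v\in\chi_M$. Every finite $\tau(v)$ is attained by a cover with rational weights and at most $v^{|\beta|}$ blocks. A finite algorithm computes $\tau(v)$ exactly from $M$, $\alpha$ and $v$.*

*Proof.* Call a cover *reduced* if its vectors $\mu_{T_t}$ are linearly independent. A reduced cover has at most $v^{|\beta|}$ blocks. Its weights are rational and are determined by its blocks and its mixture $\mu$.

For fixed blocks and $\mu$, the admissible nonnegative weights form a polytope on which the cost is concave. The minimum is attained at a vertex, and deleting the zero weights there gives a reduced cover. So it suffices to consider reduced covers.

We now bound the block sizes in a reduced cover of cost at most $c$. Order its weights as $q_1\ge\dots\ge q_k$. Every block has at least $v^{\rho-1}$ rows by (2), and
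$$\sum_tq_t\log\frac{|T_t|}{v^{\rho-1}}\le c+\log v-H(q).$$
All terms on the left are nonnegative, so
$$\log|T_t|\le(\rho-1)\log v+\frac{c+\log v}{q_t}.\tag{5}$$

For $0\le t<k$, the vectors $\mu_{T_1},\dots,\mu_{T_t},\mu$ are linearly independent. The matrix with these columns has a nonzero minor $\Delta$ of order $t+1$. Clearing denominators gives
$$|\Delta|\ge v^{-\rho}\prod_{i\le t}|T_i|^{-1}.$$
Replacing the last column by $\sum_{i>t}q_i\mu_{T_i}$ leaves $\Delta$ unchanged. A determinant is bounded by the product of the $\ell_1$-norms of its columns, so $|\Delta|\le\sum_{i>t}q_i\le v^{|\beta|}q_{t+1}$. Hence
$$1/q_{t+1}\le v^{|\beta|+\rho}\prod_{i\le t}|T_i|.\tag{6}$$

Applying (6) and (5) alternately gives a computable bound on all the $|T_t|$. So, up to relabeling, only finitely many reduced covers have cost at most $c$. The infimum is therefore attained when it is finite, and Lemma 5 gives the formula for $F^*$.

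To compute $\tau(v)$, first use Lemma 7 to decide whether it is finite. If it is, enumerate reduced covers until one is found. Let $c$ be an integer exceeding its cost, and list all reduced covers within the resulting size bound. Their costs are rational multiples of logarithms of rational numbers, so they can be compared exactly. ∎

### D. Faces on which the inner bound is exact

**Theorem 9.** *In the Chen–Yeung case, suppose that $\alpha$ contains a loop of $M$, or that $\mathbf r(\alpha)\ge3$ and $\alpha$ is not homogeneous. Then*
$$F^*=\{(\log v,b):v\in\chi_M,\ b\ge0\}.$$
*In particular, $F$ has an entropic interior point if and only if $\chi_M\ne\{1\}$.*

*Proof.* By Lemmas 2 and 5, it suffices to show that a cover of order $v\ge2$ forces $v\in\chi_M$. By Lemma 6, we may assume that its blocks have $v^\rho$ rows. Let $\mu$ be its mixture and $T$ one of its blocks. Let $\mathbf g$ be the entropy function of a uniform row of $T$, divided by $\log v$.

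By (2), $\mathbf g=\mathbf r$ on sets meeting $\alpha$. The support of $\mu_T$ lies in that of $\mu$, so $\mathbf g\le\mathbf r$ on subsets of $\beta$. Suppose $K\subseteq\beta$, and some $i\in\alpha$ is a loop or lies outside $\operatorname{cl}(K)$. Then
$$\mathbf r(K)\ge\mathbf g(K)\ge\mathbf g(Ki)-\mathbf g(i)=\mathbf r(K).\tag{7}$$

We claim that $\mathbf g(\beta)=\mathbf r(\beta)$. This follows from (7) if $\alpha$ contains a loop or $\alpha\not\subseteq\operatorname{cl}(\beta)$. Otherwise, since $\alpha$ is not homogeneous, some $K\subseteq\beta$ spans an element $j\in\alpha$ without spanning all of $\alpha$. By (7),
$$\mathbf g(j|\beta)\le\mathbf g(j|K)=\mathbf r(Kj)-\mathbf r(K)=0.$$
Thus $\mathbf g(\beta)=\mathbf g(\beta j)=\mathbf r(\beta)$, proving the claim.

So $\mu_T$ has the largest entropy possible on the support of the uniform law $\mu$. It follows that $\mu_T=\mu$. Hence $\mathbf g=\mathbf r$ on all sets, and $v\in\chi_M$. ∎

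The hypothesis holds whenever $\mathbf r(\alpha)\ge3$ and $\beta$ does not span $M$. It also holds whenever $\mathbf r(\alpha)\ge3$ and $M$ is binary. To see this, suppose $\alpha\subseteq B$ is homogeneous, and take a minimal $K\subseteq\beta$ spanning it. Then $Ki$ is a circuit for every $i\in\alpha$. Over $\mathbb F_2$, all elements of $\alpha$ would equal the sum of $K$ and so be parallel.

**Example 2.** The rank condition cannot be dropped. Let $M$ have rank 3 on five elements, with $\alpha=\{1,2,3\}$ its only nonspanning circuit. Then $\alpha$ is a cocircuit and is not homogeneous. Also $2\notin\chi_M$, because $M/4=U_{2,4}$.

Take independent uniform bits $X_4,X_5$. Apply the construction of Theorem 4 with two $2\times3$ rectangles and $X_e=X_4\oplus X_5$, and place the three resulting ternary variables on $\alpha$. This realizes $(1,\log\frac32)$, which lies outside the inner bound.

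### E. Entropic points on faces of non-entropic matroids

The homogeneity condition cannot be dropped either.

**Example 3.** The Vámos matroid has four pairs of elements. Five of the six unions of two pairs have rank 3, and every other set $A$ has rank $\min(|A|,4)$. It is non-entropic [15]. Let $\beta$ be the sixth union.

Take independent uniform $\xi_1,\dots,\xi_4,Z$ on $\mathbb F_7$, put $\zeta=\sum_i\xi_i$, and assign $\xi_i$ and $\xi_i+\zeta$ to pair $i$. Four variables from different pairs sum to one of $\zeta,\dots,5\zeta$, so they determine all the $\xi_i$. A set that contains a pair and meets $k$ pairs has rank $\min(k+1,4)$. These are the Vámos ranks, except that $\beta$ has rank 3.

Now add $Z$ to one variable in $\beta$, and append $Z$ to each variable in $\alpha$. The result has entropy function $(\log7,\log7)$.

To prescribe the least ratio $b/a$, we use the matroids known as *spikes* [10], whose dependent transversals record vanishing subset sums. Fix integers $1\le c\le d$, and put $\ell=5^c$ and $m=5^d$. Let $R_t=\mathbb Z_m[\theta]/(f)$, where $f$ is monic of degree $t$ and irreducible modulo 5. This ring has $m^t$ elements, and its units are the elements that are nonzero in the field $R_t/5R_t$. We write $\mathbf e_i$ for unit vectors and $\mathbf 1_I$ for indicator vectors.

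**Lemma 10.** *There are a finite set $E\supseteq\{1,2,3\}$, a family $\mathcal I$ of subsets of $E$ containing $\emptyset$, and a subset $J\notin\mathcal I$, with the following properties.*

1. *The group $\Lambda\le\mathbb Z^E$ generated by the $\mathbf 1_I$, $I\in\mathcal I$, contains $\mathbf e_1+\mathbf e_2$, $\mathbf e_1+\mathbf e_3$, $m\mathbf e_1$ and $\mathbf 1_J-\ell\mathbf e_1$.*
2. *For every sufficiently large $t$, there are units $\gamma_i\in R_t$, $i\in E$, such that $\gamma_I=\sum_{i\in I}\gamma_i$ is zero for $I\in\mathcal I$ and is a unit for $I\notin\mathcal I\cup\{J\}$.*

*Proof.* Take disjoint complete bipartite graphs $K_{m,m}$ and $K_{\ell,\ell}$, with vertex sets $\Omega_1$ and $\Omega_2$. In each graph, give one side the sign $+1$ and the other the sign $-1$. Call a vertex set *balanced* if its signs sum to zero within each graph. Let $E$ consist of $1,2,3$ and all nonempty balanced sets.

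For a vertex $\omega$, let $I_\omega$ consist of the balanced sets containing $\omega$, together with the element 1 if $\omega$ is positive. Then
$$\sum_{\omega\in\Omega_1}\operatorname{sgn}(\omega)\mathbf 1_{I_\omega}=m\mathbf e_1,\qquad\sum_{\omega\in\Omega_2}\operatorname{sgn}(\omega)\mathbf 1_{I_\omega}=\ell\mathbf e_1.\tag{8}$$
Fix positive vertices $\omega_1\in\Omega_1$ and $\omega_2\in\Omega_2$, and put $J=I_{\omega_2}$. Let $\mathcal I$ consist of:

- $\emptyset$, $\{1,2\}$ and $\{1,3\}$;
- the sets $I_\omega$ with $\omega\ne\omega_2$;
- the sets $I_\omega\cup\{1,2\}$ and $I_\omega\cup\{1,3\}$ with $\omega$ negative.

Property 1 follows from (8).

Let $V\le\mathbb F_5^E$ be the space of vectors
$$y=\sum_\omega\lambda_\omega\mathbf 1_{I_\omega}+y_2(\mathbf e_1+\mathbf e_2)+y_3(\mathbf e_1+\mathbf e_3).$$
Each edge $\omega\omega'$ is a balanced set, and $y_{\omega\omega'}=\lambda_\omega+\lambda_{\omega'}$. If all edge coordinates vanish, then $\lambda$ is a multiple of the sign function on each graph. In that case the first sum is zero, by (8).

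We claim that every 0–1 vector $y\in V$ is the indicator of a member of $\mathcal I\cup\{J\}$. Two disjoint edges cannot both have value 1, since their union is balanced and would have value 2. The graphs have no triangles, so the edges of value 1, if there are any, share a vertex $\omega$.

Suppose $y_{\omega\omega'}=1$, and take $\eta\ne\omega$ on the same side of the same graph as $\omega$. For every neighbor $\omega''$ of $\omega$,
$$y_{\omega\omega''}=y_{\omega\omega'}+y_{\eta\omega''}-y_{\eta\omega'}=1.$$
Thus, on edges, $y$ agrees with a vector $y^0$ that is either zero or some $\mathbf 1_{I_\omega}$. Applying the observation above to $y-y^0$ gives
$$y=y^0+y_2(\mathbf e_1+\mathbf e_2)+y_3(\mathbf e_1+\mathbf e_3).$$
Since $y_1=y^0_1+y_2+y_3$ is 0 or 1 modulo 5, at most one of the three summands equals 1. This proves the claim.

Consider $\mathbf e_1+\mathbf e_2$, $\mathbf e_1+\mathbf e_3$ and the vectors $\mathbf 1_{I_\omega}$ with $\omega\ne\omega_1,\omega_2$. They span $V$ by (8). They are independent modulo 5, because in a linear relation $\lambda$ is a multiple of the sign function on each graph and vanishes at $\omega_1$ and $\omega_2$. They therefore extend, by some vectors $\mathbf f_1,\dots,\mathbf f_\kappa$, to a basis of $\mathbb Z_m^E$.

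For $t\ge\kappa$, let $\phi:\mathbb Z_m^E\to R_t$ be the linear map sending the listed vectors to zero and $\mathbf f_i$ to $\theta^{i-1}$. By (8), it also kills $\mathbf 1_{I_{\omega_1}}$, and hence every $\mathbf 1_I$ with $I\in\mathcal I$. Moreover, $\phi(y)$ is a unit exactly when $y\bmod5\notin V$. Put $\gamma_i=\phi(\mathbf e_i)$. Since $\mathcal I\cup\{J\}$ contains no singleton, the claim gives property 2. ∎

The lower bound below extracts a group from an array, a method used for matroids by Matúš [16].

**Theorem 11.** *Let $s=c/d$ with integers $1\le c\le d$. There is a face $(M,U_\alpha)$ in the Chen–Yeung case such that:*

1. *$\tau(v)=\infty$ unless $v$ is a power of 5;*
2. *$\tau(v)\ge s\log v$ for every $v$;*
3. *$\tau(v)=s\log v$ for $v=5^{dt}$ and every sufficiently large $t$.*

*Thus $M$ is non-entropic, the face has entropic interior points, and the minimum of $b/a$ over these points is $s$.*

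*Proof.* Take $E,\mathcal I,J$ from Lemma 10, and put $\rho=|E|$. The ground set consists of an element $0$ and a pair $\{i,i'\}$ for each $i\in E$. For $I\subseteq E$, let
$$S_I=\{i':i\in I\}\cup(E\setminus I).$$
If $A$ meets exactly $k$ pairs and contains $0$ or a whole pair, put $\mathbf r(A)=\min(k+1,\rho)$. Put $\mathbf r(S_I)=\rho-1$ for $I\in\mathcal I$, and $\mathbf r(A)=|A|$ for all remaining sets. Let $\beta=S_J$.

*The matroid.* Let $R=R_t$ with $t$ large, and put $v=|R|=5^{dt}$. Choose $X_0$ uniformly from $R$ and, independently, choose $(X_i)_{i\in E}$ uniformly from the vectors in $R^E$ with sum zero. Put $X_{i'}=X_i+\gamma_iX_0$.

A whole pair determines $X_0$, since $\gamma_i$ is a unit. Given $X_0$, the vector $X_{S_I}$ is uniform on the vectors with sum $\gamma_IX_0$. Hence any $\rho-1$ of its coordinates are uniform and independent of $X_0$, and
$$H(X_{S_I})=(\rho-1)\log v+H(\gamma_IX_0).$$
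By Lemma 10, $H(X_A)=\mathbf r(A)\log v$ for every $A\ne\beta$. Also $\gamma_J=\ell\gamma_1$.

The same computation over the field $R/5R$ gives a linear matroid whose ranks agree with $\mathbf r$, except that $\beta$ is a circuit-hyperplane. So $\mathbf r$ is the rank function of its relaxation $M$. The circuits $\{0,i,i'\}$ show that $M$ is connected. Since $\mathbf r(\alpha)=\rho\ge3$, Proposition 3 shows that $(M,U_\alpha)$ is a face, and it is in the Chen–Yeung case.

*The upper bound.* The vector $X_\beta$ is uniform on the vectors whose sum lies in $\ell R$. Let $Z$ be independent of $X$ and uniform on a set of coset representatives of $\ell R$ in $R$. There are $\ell^t=v^s$ of these. Add $Z$ to one coordinate in $\beta$, and append $Z$ to each coordinate in $\alpha$.

The new vector on $\beta$ is uniform on $R^\beta$. Every set meeting $\alpha$ gains entropy $H(Z)=s\log v$. So $(\log v,s\log v)$ is entropic.

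*The lower bound.* Now take any $v\ge2$ and any cover of order $v$. By Lemma 6, we may assume that all its blocks have $v^\rho$ rows. Let $X$ be a uniform row of one block. Then $X_A$ is uniform on $v^{\mathbf r(A)}$ tuples whenever $A$ meets $\alpha$, and each single variable has at most $v$ values. Every set used in the next three paragraphs meets $\alpha$.

The sets $\{0,i\}$, $\{0,i'\}$ and $\{0,i,i'\}$ all have rank 2. So, for each of the $v$ values $z$ of $X_0$, there is a bijection $\pi_{i,z}$ between $v$-element alphabets such that $X_{i'}=\pi_{i,z}(X_i)$ when $X_0=z$. Fix a value $z_0$, and relabel the variables $X_{i'}$ so that every $\pi_{i,z_0}$ is the identity. Since $(X_1,X_{1'})$ takes $v^2$ values, the $v$ permutations $\pi_{1,z}$ are distinct and generate a transitive group $G$.

Let $C$ be the support of $X_E=X_{S_\emptyset}$, so that $|C|=v^{\rho-1}$. The pair $(X_0,X_E)$ takes $v^\rho$ values, so every $z$ occurs with every word of $C$. Moreover, $X_0$ and any $\rho-1$ coordinates of $X_E$ determine the row. Hence no two words of $C$ differ in exactly one position. It follows that
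$$\text{a permutation of the symbols of one coordinate that preserves }C\text{ is the identity}.\tag{9}$$

For $y\in\mathbb Z^E$, let $\pi_z^y$ act on coordinate $i$ by $\pi_{i,z}^{y_i}$. For fixed $z$, the map $y\mapsto\pi_z^y$ is a homomorphism. For $I\in\mathcal I$, the support of $X_{S_I}$ is $\bigcup_z\pi_z^{\mathbf 1_I}C$. This set contains $C$ and has $v^{\rho-1}$ elements, so every $\pi_z^{\mathbf 1_I}$ preserves $C$. Thus $\pi_z^y$ preserves $C$ for all $y\in\Lambda$.

The commutator of $\pi_z^{\mathbf e_1+\mathbf e_2}$ and $\pi_{z'}^{\mathbf e_1+\mathbf e_3}$ preserves $C$ and acts only on coordinate 1. By (9), $G$ is abelian. A transitive abelian permutation group is regular, so $|G|=v$. Applying (9) to $\pi_z^{m\mathbf e_1}$ shows that the exponent of $G$ divides $5^d$. This proves statement 1.

A cyclic factor of $G$ has order $5^j$ with $j\le d$. The number of $\ell$-th powers in it is $5^{\max(j-c,0)}\le5^{j(1-s)}$. So $G$ has at most $v^{1-s}$ distinct $\ell$-th powers. Since $\mathbf 1_J-\ell\mathbf e_1\in\Lambda$, the support of $X_\beta$ is
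$$\bigcup_z\pi_z^{\mathbf 1_J}C=\bigcup_z\pi_z^{\ell\mathbf e_1}C,$$
which has at most $v^{\rho-s}$ elements.

Hence every block $T_j$ of the cover satisfies $H(\mu_{T_j})\le(\rho-s)\log v$, while the mixture $\mu$ has entropy $\rho\log v$. All blocks have $v^\rho$ rows, so the cost is
$$H(q)\ge H(\mu)-\sum_jq_jH(\mu_{T_j})\ge s\log v.$$
This proves statement 2. Together with the upper bound, it proves statement 3. ∎

### F. The entropy region of every face $(M,U_\alpha)$

If both matroids have rank 1, Lemma 2 shows that the whole face is entropic. The nested case is settled in [9]. Proposition 3 and Theorems 4, 8 and 9 account for all remaining faces.

**Theorem 12.** *Let $M$ be a matroid of rank at least 2 on an extreme ray of $\Gamma_n$, and let $\emptyset\ne\alpha\subseteq N$ with $B\not\subseteq\alpha$. Then $F=(M,U_\alpha)$ is a 2-dimensional face unless $\alpha$ is a loopless set of rank 2 properly containing a cocircuit. When $F$ is a face, the following hold.*

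1. *If $M$ has rank 2 and $k+2$ parallel classes, and $\alpha$ is the union of all but one of them, then*
$$F^*=\{(a,b)\in F:a+b\ge\log w_k(\lceil2^a\rceil)\}.$$
2. *Otherwise,*
$$F^*=\{(\log v,b):v\in\mathbb Z_{>0},\ \tau(v)\le b<\infty\},$$
*where $\tau$ is computable and vanishes exactly on $\chi_M$. If $\alpha$ contains a loop, or has rank at least 3 and is not homogeneous, then $\tau(v)=\infty$ for every $v\notin\chi_M$.*
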